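# Noise-adaptive estimation in elliptical copula multivariate response regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression model is studied in which $p$ covariates and $q$ responses are seen only through unknown increasing transformations and have an elliptical copula with unknown generator. When the coefficient matrix has $s$ nonzero rows, existing bounds on the squared Frobenius error are of order at least $s(q+\ln p)/n$, however small the error matrix $\Sigma_{\varepsilon\varepsilon}$ may be. It is shown that the rate $s\{\operatorname{tr}\Sigma_{\varepsilon\varepsilon}+\|\Sigma_{\varepsilon\varepsilon}\|_{\rm op}\ln(ep/s)\}/n+q/n$ is attained in polynomial time by an estimator that ranks the data down the columns and then across the rows. This holds for every generator when $p\ge n\ln^5n$, and for every $p$ when the copula is Gaussian. The required sample size is nearly linear in $s$, and no condition is placed on the dependence among the responses or the errors. A matching minimax lower bound is proved. A second lower bound shows that the required sample size must depend on the generator.

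**MSC 2020 subject classifications:** Primary 62J07, 62C20; secondary 62H05, 62G30.

**Keywords and phrases:** Brascamp–Lieb inequality, copula, hard thresholding, minimax rate, normal scores, regression, row sparsity.

## 1. Introduction

Consider $n$ independent observations of a response $Y\in\mathbb R^q$ and a covariate $X\in\mathbb R^p$. In a copula regression model, the two are related by

$$g(Y)^\top=f(X)^\top B^*+\varepsilon^\top, \tag{1.1}$$

where $f$ and $g$ act coordinatewise through unknown strictly increasing functions and $(f(X),\varepsilon)$ is elliptical. The task is to estimate the $p\times q$ matrix $B^*$ when at most $s$ of its rows are nonzero.

Cai and Zhang [7] treated one response and a Gaussian copula by means of Kendall's tau. Zhao and Genest [16] allowed several responses and any elliptical copula. Their main result, Theorem 5.7, bounds the squared Frobenius error of a group Dantzig selector by a multiple of

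$$s(q+\ln p)/n. \tag{1.2}$$

To reach this order they need well-conditioned correlation matrices for both covariates and responses, columns of $B^*$ with bounded $\ell_1$ norm, an irrepresentability condition on the errors, and a sample size quadratic in the sparsity of each column. Recently T. Zhao [15] used normal scores to obtain (1.2) without the $\ell_1$ condition when $q=1$, the copula is Gaussian and $n\gtrsim s\ln p$.

None of these bounds improves as the regression errors become small. By contrast, the rate in the ordinary linear model with independent errors of variance $\sigma^2$ is $\sigma^2s\{q+\ln(ep/s)\}/n$; see Lounici et al. [12]. It is thus natural to ask how much of the factor $\sigma^2$ survives when $f$, $g$ and the elliptical generator are all unknown.

Our main result, Theorem 3.1, answers this question in high dimensions. If $\Sigma_{\varepsilon\varepsilon}$ denotes the scatter matrix of the errors, the squared error can be made of order

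$$\mathfrak r=\frac{s\{\operatorname{tr}\Sigma_{\varepsilon\varepsilon}+\|\Sigma_{\varepsilon\varepsilon}\|_{\rm op}\ln(ep/s)\}}{n}+\frac qn, \tag{1.3}$$

and this order is minimax. The unknown transformations and generator together cost one parameter per response. The rate (1.3) never exceeds the bound in [16] by more than a constant factor, and it can be smaller than (1.2) by a factor $s\ln p$. Of the matrix conditions just listed, only the one on the covariates remains. For an unknown generator the result requires $p\ge n\ln^5n$. For the Gaussian copula it holds for all $p$.

Several ingredients are borrowed. Ranking within a subject resembles the quantile normalization of microarrays [6]. The fitting algorithm is iterative hard thresholding [4], with the enlarged sparsity level of Jain et al. [10]. Treating normalized scores as a perturbation of the latent data, and handling the cross term through the fixed column norms and a regression on the perturbed column, appears for Gaussian copulas in [15]. The new points are the removal of the unknown radial variable and the proof that the score errors of $s$ columns do not accumulate. The latter rests on the spherical Brascamp–Lieb inequality of [3, 8].

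### 1.1. Plan of the paper

Section 2 describes the model and the scores. Section 3 defines the estimator, gives its recovery rate and compares it with earlier bounds. Lower bounds are stated in Section 4. The proofs occupy Section 5, and Section 6 lists what remains open. A deterministic lemma is proved in the Appendix.

### 1.2. Notations and conventions

Write $[n]=\{1,\dots,n\}$ and $d=p+q$, and assume $n\ge3$. The standard normal distribution function and density are $\Phi$ and $\phi$. The Euclidean norm of a vector and the Frobenius norm of a matrix are both denoted $\|\cdot\|$.

For a matrix $W$ with $d$ columns, $W_k$ is its $k$th column and $W_T$ consists of the columns in $T$. The first $p$ and last $q$ columns form $W_X$ and $W_Y$. For $B\in\mathbb R^{p\times q}$, the matrix $B_{T\bullet}$ is $B$ with the rows outside $T$ set to zero, and $\|B\|_{(m)}=\max_{|T|\le m}\|B_{T\bullet}\|$.

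Two parameters $M$ and $K$ are introduced below. Constants $c,C>0$ depend at most on $M$, whereas $C_K$ depends at most on $(M,K)$. Their values may change from line to line.

## 2. Model setup and rank-based scores

Let $U_i=(U_i',U_i'')\in\mathbb R^p\times\mathbb R^q$, $i\in[n]$, be independent and uniform on the sphere of radius $\sqrt d$. Independently, let $R_1,\dots,R_n$ be independent copies of a random variable $R>0$. The observations $(X_i,Y_i)$ satisfy (1.1) with

$$f(X_i)=R_i\Sigma_{XX}^{1/2}U_i',\qquad \varepsilon_i=R_i\Sigma_{\varepsilon\varepsilon}^{1/2}U_i''.$$

For identifiability, $\Sigma_{XX}$ and $\Sigma_{YY}=B^{*\top}\Sigma_{XX}B^*+\Sigma_{\varepsilon\varepsilon}$ have unit diagonal. Thus

$$(f(X_i),g(Y_i))=R_iAU_i$$

for a $d\times d$ matrix $A$ whose rows $a_1,\dots,a_d$ are unit vectors. This includes the model of [16], where $\mathbb ER^2=1$. Here $R$ need not have any moment and $\Sigma_{\varepsilon\varepsilon}$ may be singular.

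**Assumption 2.1.** *The eigenvalues of $\Sigma_{XX}$ lie in $[1/M,M]$, and the nonzero rows of $B^*$ belong to a set $S\subset[p]$ of cardinality $s\ge1$.*

Each column of $B^*$ then has squared norm at most $M$. Let $K\ge1$ be any number such that

$$\Pr(x\le R\le Kx)\ge0.99\quad\text{for some }x>0. \tag{2.1}$$

Every radial law admits a finite $K$. For a fixed Gaussian scale mixture, such as a Student or Laplace law, $K$ can be chosen independently of $d$. The estimator does not use $K$.

The vectors $AU_i$ have light tails and obey the regression equation with the same $B^*$. We approximate them in four steps.

(i) *Selection.* Let $\rho_{ik}$ be the rank of $X_{ik}$ among $X_{1k},\dots,X_{nk}$, and put
$$O_i=\frac1{np}\sum_{k\in[p]}|2\rho_{ik}-n-1|.$$
Let $\vartheta$ be the continuous function equal to $\pi/2$ on $[0.1,0.9]$, zero outside $(0.05,0.95)$, and linear on the two remaining intervals. Retain the observations independently, with probabilities $\sin^2\vartheta(O_i)$. Let $I$ be the retained set and $N=|I|$.

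(ii) *Ranking down the columns.* For $i\in I$ and $k\in[d]$, let $r_{ik}$ be the rank of the $k$th coordinate of $(X_i,Y_i)$ among the retained observations. Set
$$V_{ik}=r_{ik}-(N+1)/2+u_{ik},$$
where the $u_{ik}$ are independent auxiliary variables, uniform on $(-1/2,1/2)$.

(iii) *Ranking across the rows.* With $J(t)=\Phi^{-1}\{1-(Nt+1)/(2N+2)\}$ for $t\in[0,1]$, set
$$\check W_{ik}=\operatorname{sgn}(V_{ik})\,J\Big(\frac1p\sum_{j\in[p]}\mathbf 1\{|V_{ij}|\ge|V_{ik}|\}\Big).$$

(iv) *Normalization.* Put $\widehat W_k=\sqrt N\,\check W_k/\|\check W_k\|$, with $0/0=0$.

The first step keeps observations whose radii are comparable. The second removes $f$ and $g$, and the third removes the radii.

## 3. Estimation of the coefficient matrix

### 3.1. The hard thresholding approach

Let $m=\lceil64M^4\rceil s$. Let $\mathcal T_m$ keep the $\min(m,p)$ rows of largest norm of a matrix and set the others to zero. Starting from $B^{(0)}=0$, compute

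$$B^{(t+1)}=\mathcal T_m\Big\{B^{(t)}+\frac1{2MN}\widehat W_X^\top(\widehat W_Y-\widehat W_XB^{(t)})\Big\}. \tag{3.1}$$

The estimator $\widehat B$ is the iterate with $t=\lceil4M^2\ln n\rceil$, or zero if $N=0$. It requires upper bounds on $s$ and $M$, but no information on $\Sigma_{\varepsilon\varepsilon}$.

**Theorem 3.1.** *There are constants $C=C(M)$ and $C^*=C^*(M,K)$ with the following property. Suppose that Assumption 2.1 and (2.1) hold, and that*

*(i) $n\ge C^*s\ln(pn)\ln^3n$;*

*(ii) $p\ge n\ln^5n$.*

*Then, for every $\alpha\in[1/n,1)$, with probability at least $1-\alpha-Cn/p$,*

$$\|\widehat B-B^*\|^2\le C\left[\frac{s\{\operatorname{tr}\Sigma_{\varepsilon\varepsilon}+\|\Sigma_{\varepsilon\varepsilon}\|_{\rm op}\ln(ep/s)\}}n+\frac q{\alpha n}\right]. \tag{3.2}$$

The number of responses is unrestricted, and the constant in (3.2) does not depend on the generator. As $\widehat B-B^*$ has at most $2m$ nonzero rows, the sum of its row norms is at most $\sqrt{2m}\,\|\widehat B-B^*\|$. This gives the counterpart of (5.19) in [16].

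### 3.2. The Gaussian copula case

When the copula is known to be Gaussian, steps (i)–(iii) can be replaced by ordinary normal scores. The use of these scores under row sparsity was left open in Section F.3 of [16].

**Theorem 3.2.** *Suppose that $(f(X),\varepsilon)$ is Gaussian, Assumption 2.1 holds, and $n\ge C^*s\ln(pn)\ln^3n$ for a sufficiently large $C^*=C^*(M)$. Compute $\widehat B$ with $I=[n]$ and $\check W_{ik}=\Phi^{-1}\{r_{ik}/(n+1)\}$. Then, for every $p$ and every $\alpha\in[1/n,1)$, (3.2) holds with probability at least $1-\alpha-1/p$.*

### 3.3. Discussion

Let $s$ be the exact number of nonzero rows, and write $\mathcal C(\Sigma_{YY})$ for the condition number of $\Sigma_{YY}$. The bound (5.18) in [16] is $b=4\sqrt s\,\lambda/\kappa$. There $\lambda$ satisfies their (5.17), and the restricted eigenvalue obeys $\kappa\le\|\Sigma_{\varepsilon\varepsilon}^{-1}\|_{\rm op}/2$, as one sees from a matrix with a single nonzero row in $S$. Hence

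$$b^2\ge c\,\mathcal C(\Sigma_{YY})\,s(q+\ln p)/n.$$

Since $\operatorname{tr}\Sigma_{\varepsilon\varepsilon}\le q$ and $\|\Sigma_{\varepsilon\varepsilon}\|_{\rm op}\le\mathcal C(\Sigma_{YY})$, we always have $\mathfrak r\le Cb^2$. The gain is unbounded in each of the following situations.

(a) *Small errors.* If $\Sigma_{\varepsilon\varepsilon}=\sigma^2\mathrm{Id}$, the ratio of (1.3) to (1.2) is at most of order $\sigma^2+q/\{s(q+\ln p)\}$. For $q=1$ and $\sigma^2\le1/(s\ln p)$, the rate falls from $s\ln p/n$ to $1/n$.

(b) *Many responses.* If $\Sigma_{\varepsilon\varepsilon}=\mathrm{Id}/2$, then $B^{*\top}\Sigma_{XX}B^*$ has trace $q/2$ and rank at most $s$, so $\mathcal C(\Sigma_{YY})\ge q/(2s)$. Thus $b^2\ge cq^2/n$, whereas $\mathfrak r\le Csq/n$ when $q\ge\ln p$.

For Gaussian copulas, Theorem 2.1 in [15] compares the normal-score correlation matrix with the latent sample correlation matrix entry by entry, with accuracy $(\ln p+\ln\ln n)/n$. Applied to a coefficient vector of $\ell_1$ norm $\sqrt s$, this comparison leaves a term of order at least $(s\ln p/n)^2$ in the error bound. That term exceeds $1/n$ once $s\ln p>\sqrt n$, so it does not yield Theorem 3.2. On the other hand, [15] obtains the slower rate (1.2) under only a restricted eigenvalue condition and without our extra logarithms in the sample size.

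**Remark 3.3.** The guarantee of [16] can be retained when conditions (i)–(ii) of Theorem 3.1 fail. Project $\widehat B$ onto the ball of radius $b$ around their estimator. On the event of their Theorem 5.7 this ball contains $B^*$, so the error of the projection is at most $\min(2b,\|\widehat B-B^*\|)$.

## 4. Minimax lower bounds

In this section $\Sigma_{XX}=\mathrm{Id}$, and both $\Sigma_{\varepsilon\varepsilon}$ and the law of $R$ are fixed and known. Infima are over all estimators, possibly randomized. Suprema are over all $f$, $g$ and $B^*$ allowed by Section 2. The constant $c$ is absolute.

**Theorem 4.1.** *Suppose that $2\le s\le p/8$ and $s\ln(ep/s)\le n$. Let the latent law be any Gaussian scale mixture, and let $\Sigma_{\varepsilon\varepsilon}=\operatorname{diag}(\sigma_1^2,\dots,\sigma_q^2)$ with $0<\sigma_\ell^2\le1/2$. Then*
$$\inf_{\widetilde B}\sup\Pr(\|\widetilde B-B^*\|^2\ge c\,\mathfrak r)\ge c.$$

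Thus none of the three terms in (1.3) can be reduced. The next result shows that $C^*$ in Theorem 3.1 has to depend on the generator.

**Theorem 4.2.** *Suppose that $4\le s\le p/8$ and $s\ln(ep/s)\le n$. There is a continuous, bounded radial law, depending only on $(n,p,q)$, such that for $\Sigma_{\varepsilon\varepsilon}=\sigma^2\mathrm{Id}$ with any $\sigma^2\in[0,1/2]$,*
$$\inf_{\widetilde B}\sup\Pr\{\|\widetilde B-B^*\|^2\ge c\,qs\ln(ep/s)/n\}\ge c.$$

In the worst case over generators at a given sample size, therefore, neither small errors nor a common row support improve on the order $s\ln(ep/s)/n$ per response.

## 5. Mathematical arguments

### 5.1. Preliminaries

Call a random vector $x$ *$\omega$-sub-Gaussian* if $\mathbb Ee^{v^\top x}\le e^{\omega\|v\|^2/2}$ for all $v$. For such a vector, any fixed matrix $L$ and $t>0$, the main theorem of [9] gives

$$\Pr\{\|Lx\|^2>\omega(2\|L\|^2+3t\|L\|_{\rm op}^2)\}\le e^{-t}. \tag{5.1}$$

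The uniform law on a sphere of radius $r$ in $\mathbb R^h$ is $(r^2/h)$-sub-Gaussian, by comparison of its moments with Gaussian moments. Given the projection of $U_i$ on a subspace, its projection on the orthogonal complement is uniform on a sphere.

Let $U$ be the matrix with rows $U_i^\top$, for $i$ in a fixed index set, and put $W=UA^\top$. The entries of a column $W_k=Ua_k$ are independent, with density proportional to $(1-w^2/d)_+^{(d-3)/2}$. For $d\ge3$ this density is symmetric and log-concave, and its value at zero lies between two positive absolute constants. Let $u_k=(u_{ik})_i$.

**Lemma 5.1.** *Let $h_k$ be a real function of $(W_k,u_k)$ with finite variance, for $k\in[p]$. Then*
$$\mathbb E\exp\Big(\sum_kh_k\Big)\le\prod_k\big(\mathbb Ee^{2Mh_k}\big)^{1/(2M)},\qquad \operatorname{var}\Big(\sum_kh_k\Big)\le2M\sum_k\operatorname{var}(h_k).$$

*Proof.* The spherical Brascamp–Lieb inequality ([3]; see [2, Section 3.1] for this form) states that if unit vectors $a_k$ and weights $c_k>0$ satisfy $\sum_kc_ka_ka_k^\top\preceq\mathrm{Id}$, then
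$$\mathbb E\prod_k\varphi_k(a_k^\top U_i)^{c_k/2}\le\prod_k\{\mathbb E\varphi_k(a_k^\top U_i)\}^{c_k/2}$$
for all nonnegative $\varphi_k$. Assumption 2.1 allows $c_k=1/M$ for $k\in[p]$. Apply the inequality to each $U_i$ in turn, with the remaining variables fixed. Then integrate the independent $u_k$ using Jensen's inequality. This proves the first claim.

For bounded centered $h_k$, replace $h_k$ by $\lambda h_k$ and compare the terms in $\lambda^2$ as $\lambda\to0$. This gives the second claim, which extends to the general case by truncation. □

**Lemma 5.2.** *Let $v_1,\dots,v_l$ have norm at most one and be orthogonal to a subspace $\mathcal L\subset\mathbb R^d$ of dimension at most $d/2$. Let the vector $h$ be a function of the $u_{ik}$ and of the projections of the $U_i$ on $\mathcal L$. Then*
$$\mathbb E\max_{j\le l}\langle Uv_j,h\rangle^2\le C\ln(2l)\,\mathbb E\|h\|^2.$$

*Proof.* Given these variables, each $\langle Uv_j,h\rangle$ is $2\|h\|^2$-sub-Gaussian. Take a union bound and integrate the tail. □

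### 5.2. Proofs for Section 3

*Proof of Theorem 3.1.* By enlarging $C^*$, we may assume that $n$ exceeds any given function of $(M,K)$. The argument uses three propositions, one for each of steps (i)–(iii) of Section 2.

**Proposition 5.3.** *There is a probability measure $\Pr_0$, differing from $\Pr$ only in the rule for drawing $I$, such that*

*(a) $\Pr(\mathcal A)\le2\Pr_0(\mathcal A)+Cn/p$ for every event $\mathcal A$;*

*(b) under $\Pr_0$, $(R_1,\dots,R_n,I)$ is independent of all the $U_i$ and $u_{ik}$, and $N\ge3n/8$;*

*(c) with $\Pr_0$-probability at least $1-e^{-cn}$, $\max_{i\in I}R_i\le CK\min_{i\in I}R_i$.*

*Proof.* Let $o_i=\mathbb E(O_i\mid R_1,\dots,R_n)$, and define $\Pr_0$ by using $o_i$ instead of $O_i$ in the selection step.

Given the radii, $\rho_{ik}$ is a function of $W_k$. Lemma 5.1 therefore gives $\mathbb E(O_i-o_i)^2\le C/p$. For $x,y\in[0,\pi/2]$, the Hellinger affinity of the Bernoulli laws with parameters $\sin^2x$ and $\sin^2y$ is $\cos(x-y)$. Consequently,
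$$\int\big(\sqrt{d\Pr}-\sqrt{d{\Pr}_0}\big)^2=2-2\,\mathbb E\prod_i\cos\{\vartheta(O_i)-\vartheta(o_i)\}\le\sum_i\mathbb E\{\vartheta(O_i)-\vartheta(o_i)\}^2\le Cn/p.$$
This implies (a).

The independence in (b) is clear. Each column of ranks is a permutation, so Jensen's inequality yields
$$\frac1n\sum_i(o_i-1/2)^2\le\frac1n\sum_{j\in[n]}\big(|2j-n-1|/n-1/2\big)^2\le\frac1{10},$$
because the middle expression tends to $1/12$. At most $5n/8$ of the $o_i$ can thus lie outside $[0.1,0.9]$, which proves (b).

For (c), write $Z_{ik}=R_iW_{ik}$, so that $2\rho_{ik}-n-1=\sum_{j\ne i}\operatorname{sgn}(Z_{ik}-Z_{jk})$. Given the radii and $Z_{ik}=z$, this sum has variance at most $n$ and mean $\operatorname{sgn}(z)\sum_{j\ne i}\Pr(|Z_{jk}|\le|z|\mid R_j)$. Hence
$$\Big|o_i-\frac1n\sum_{j\ne i}h(R_i/R_j)\Big|\le n^{-1/2},\qquad h(y)=\Pr(|W_{21}|\le y|W_{11}|).$$
Here $h(y)\le Cy$ and $1-h(y)=h(1/y)$. Rescale $R$ so that $x=1$ in (2.1). With probability at least $1-e^{-cn}$, at least $0.98n$ radii lie in $[1,K]$, and then
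$$o_i\le0.02+CR_i+n^{-1/2},\qquad1-o_i\le0.02+CK/R_i+2n^{-1/2}.$$
A retained observation has $o_i\in(0.05,0.95)$, whence $c\le R_i\le CK$. □

From now on we work under $\Pr_0$, conditionally on radii and a set $I$ satisfying (c). Relabel $I$ as $[N]$ and rescale the radii so that $1\le R_i\le C_K$. The matrices $U$ and $W$ now have $N$ rows.

The distribution function $H_i$ of $V_{ik}$ does not depend on $k$. It is continuous, symmetric and strictly increasing on $(-N/2,N/2)$. Thus
$$P_{ik}=2H_i(-|V_{ik}|)$$
is uniform on $(0,1)$ and independent of $\operatorname{sgn}(V_{ik})$. Define
$$\overline W_{ik}=\operatorname{sgn}(V_{ik})J(P_{ik}),\qquad\Psi=\check W-\overline W.$$
The column $\overline W_k$ is an odd function of $(W_k,u_k)$ alone.

**Proposition 5.4.** *For $k\in[d]$ and $\ln N\le\tau\le N$, with probability at least $1-Ce^{-\tau}$,*
$$\|\overline W_k-W_k\|^2+(\|W_k\|-\sqrt N)^2\le C_K\tau\ln N,\qquad\sum_i\frac1{NP_{ik}+1}\le C_K\tau\ln^2N. \tag{5.2}$$

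*Proof.* We suppress $k$, so that $W$ and $\overline W$ are vectors in this proof. Let $\gamma_i=\nu_iW_i$, where the $\nu_i$ are new independent variables distributed as $(\chi^2_d/d)^{1/2}$. The $\gamma_i$ are independent and standard normal.

*Two auxiliary functions.* Put $\varsigma(x)=\Phi^{-1}[\{N\Phi(x)+1/2\}/(N+1)]$. Then $\overline W_i=\varsigma[\Phi^{-1}\{H_i(V_i)\}]$. The function $\varsigma$ is odd, increasing and bounded by $C\sqrt{\ln N}$. Also $|\varsigma(x)|\le|x|$, so $\varsigma'(x)\le\phi(x)/\phi\{\varsigma(x)\}\le1$.

Let $x_0$ solve $2N\Phi(-x_0)=1$. Set $\eta(x)=\{2N\Phi(-|x|)\}^{-1/2}$ for $|x|\le x_0$, and $\eta(x)=1+|x|-x_0$ otherwise. By Mills' ratio, $\eta$ is $C\sqrt{\ln N}$-Lipschitz. Moreover,
$$|x-\varsigma(x)|\le C\eta(x),\qquad\frac1{Nt+1}\le\eta^2\{J(t)\},\qquad\mathbb Ee^{\eta^2(\gamma_1)/8}\le1+\frac{C\ln N}N. \tag{5.3}$$
For $0\le x\le x_0$, the first inequality follows from $x-\varsigma(x)\le1/\{2N\phi(x)\}$, and it extends to $x>x_0$ because $\varsigma$ increases. The second follows from $2N\Phi\{-J(t)\}\le Nt+1$. For the third, note that $\mathbb E[\eta^2(\gamma_1)\mathbf 1\{|\gamma_1|\le x_0\}]=\ln N/N$. The complementary event has probability $1/N$, and given it, $|\gamma_1|-x_0$ is stochastically smaller than a half-normal variable.

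*Order statistics.* Let $Z_i=R_iW_i$, and let $G$ be the average of their distribution functions. Put $z_j=G^{-1}\{j/(N+1)\}$ and $j^*=\min(j,N+1-j)$. Sub-Gaussianity gives $|z_j|\le C_K\sqrt{\ln N}$. A log-concave density has an increasing hazard rate, so $G'\ge\min(G,1-G)/C_K$.

The number of $i$ with $G(Z_i)\le y$ is a sum of independent Bernoulli variables with total mean $Ny$. Let $C_0$ be a large absolute constant. By Chernoff's bound, with probability at least $1-2Ne^{-2\tau}$,
$$\Big|G(Z_{(j)})-\frac j{N+1}\Big|\le\frac{C\sqrt{j^*\tau}}N\le\frac{j^*}{2(N+1)}\quad\text{whenever }j^*\ge C_0\tau.$$
The lower bound on $G'$ then gives
$$|Z_{(j)}-z_j|\le C_K\sqrt{\tau/j^*}\quad\text{whenever }j^*\ge C_0\tau. \tag{5.4}$$

Let $\mathcal A_\tau$ be the event on which (5.4) and the following inequalities hold:
$$\max_i|\nu_i-1|\le C\sqrt{\tau/d},\qquad\max_i|W_i|+\big|\|W\|-\sqrt N\big|\le C\sqrt\tau,$$
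$$\max_{|T|\le2C_0\tau}\sum_{i\in T}W_i^2\le C\tau\ln N,\qquad\|\eta(\gamma)\|^2\le C\tau.$$
Then $\Pr(\mathcal A_\tau)\ge1-Ce^{-\tau}$. The first line uses standard sub-Gaussian and Bernstein bounds. The second uses (5.1) with a union bound over $T$, and the last part of (5.3).

Put $\zeta_i=z_{r_i}/R_i$. Separating the at most $2C_0\tau$ indices not covered by (5.4), we find that on $\mathcal A_\tau$,
$$\|\zeta-W\|^2\le\sum_j(z_j-Z_{(j)})^2\le C_K\tau\ln N. \tag{5.5}$$
On the same event $\|\gamma-W\|^2\le C\tau N/d\le C\tau$.

*A deterministic comparison.* Set $\tau_0=L\ln N$, where $L=L(M,K)$ is chosen below. For large $n$ we have $\tau_0\le N$ and, by condition (ii), $\tau_0N\le d$. Fix $i$ and $j$ with $j^*\ge C_0\tau_0$. On $\mathcal A_{\tau_0}$,
$$|\gamma_i-W_i|\le C\tau_0/\sqrt d\le C\sqrt{\tau_0/j^*}.$$
Now $r_i\le j$ means $Z_i\le Z_{(j)}$, and $r_i<j$ means $Z_i<Z_{(j)}$. With $y=z_j/R_i$ and $\Delta_j=C_K\sqrt{\tau_0/j^*}$, it follows from (5.4) that
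$$\Phi(y-\Delta_j)-CN^{-L}\le\Pr(r_i<j)\le\Pr(r_i\le j)\le\Phi(y+\Delta_j)+CN^{-L}.$$
We have $N^{-1/2}\le\Delta_j\le C_K$ and $|y|\le C_K\sqrt{\ln N}$. Hence $\Delta_j\phi(|y|+2\Delta_j)\ge N^{-C_K}$, with an exponent that does not depend on $L$. For $L$ large enough, both probabilities therefore lie in $[\Phi(y-2\Delta_j),\Phi(y+2\Delta_j)]$.

When $r_i=j$, the value $H_i(V_i)$ lies between these two probabilities. As $\varsigma$ is 1-Lipschitz, $|\overline W_i-\varsigma(\zeta_i)|\le2\Delta_j$. For the remaining ranks we use the boundedness of $\varsigma$. Each rank occurs once, so almost surely
$$\|\overline W-\varsigma(\zeta)\|^2\le C_K\ln^2N.$$

*Conclusion.* By (5.3),
$$\|\overline W-\gamma\|\le\|\overline W-\varsigma(\zeta)\|+\|\zeta-\gamma\|+C\|\eta(\gamma)\|,$$
which is at most $C_K\sqrt{\tau\ln N}$ on $\mathcal A_\tau$. This gives the first bound in (5.2). The second follows from (5.3) and $\|\eta(\overline W)\|\le\|\eta(\gamma)\|+C\sqrt{\ln N}\,\|\overline W-\gamma\|$. □

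**Proposition 5.5.** *There is an event $\mathcal E_1$ of probability at least $1-1/p$ on which*
$$\Psi_{ik}^2\le\frac C{(NP_{ik}+1)\ln^4N}\quad\text{for all }i\in[N],\ k\in[d]. \tag{5.6}$$
*Furthermore, for each $k\in[d]$ and each fixed $\beta\in\mathbb R^p$ with at most $N$ nonzero entries,*
$$\mathbb E(\mathbf 1_{\mathcal E_1}\|\Psi_k\|^2)\le C,\qquad\mathbb E(\mathbf 1_{\mathcal E_1}\|\Psi_X\beta\|^2)\le C\|\beta\|^2. \tag{5.7}$$

*Proof.* Put $\theta=\sqrt{\ln p/p}$. Condition (ii) implies $N\theta^2\ln^4N\le6$. For an interval $\mathcal I\subset[0,1]$ of length $|\mathcal I|$, let
$$\delta_i(\mathcal I)=\frac1p\sum_{j\in[p]}\mathbf 1\{P_{ij}\in\mathcal I\}-|\mathcal I|.$$
By Lemma 5.1, for all real $\lambda$,
$$\ln\mathbb Ee^{\lambda p\delta_i(\mathcal I)}\le\frac{p|\mathcal I|}{2M}\big(e^{2M\lambda}-1-2M\lambda\big).$$
Hence $|\delta_i(\mathcal I)|\le C(\theta\sqrt{|\mathcal I|}+\theta^2)$ with probability at least $1-2p^{-6}$. Take a union bound over $i$ and over intervals with endpoints in $p^{-1}\mathbb Z$, and approximate other intervals from inside and outside. We obtain an event $\mathcal E_1$ of the required probability on which
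$$|\delta_i(\mathcal I)|\le C\theta\sqrt{|\mathcal I|+1/N}\quad\text{for all }i\text{ and }\mathcal I. \tag{5.8}$$

Since $|V_{ij}|\ge|V_{ik}|$ is equivalent to $P_{ij}\le P_{ik}$, we have
$$\Psi_{ik}=\operatorname{sgn}(V_{ik})\psi_i(P_{ik}),\qquad\psi_i(t)=J\{t+\delta_i([0,t])\}-J(t).$$
Let $w(t)=1/(t+1/N)$. The bound $\phi(x)\ge c(1+x)\Phi(-x)$ for $x\ge0$ gives $|J'|\le Cw$ and $|J''|\le Cw^2$. On $\mathcal E_1$,
$$|\delta_i([0,t])|\le C\theta\,w(t)^{-1/2}\le1/\{2w(t)\}.$$
The mean value theorem now gives $\psi_i^2\le C\theta^2w$, which implies (5.6). The first part of (5.7) follows because $P_{ik}$ is uniform.

Choose the integer $l_0$ with $N\le2^{l_0}<2N$, and let $\underline t=2^{-l_0}\lfloor2^{l_0}t\rfloor$. Taylor's formula, (5.8) and $\theta\le N^{-1/2}$ show that on $\mathcal E_1$,
$$|\psi_i(t)-J'(t)\delta_i([0,\underline t))|\le C\theta N^{-1/2}w(t).$$
Let $\mathcal D$ consist of the intervals $[j2^{-l},(j+1)2^{-l})\subset[0,1)$ with $j$ odd and $1\le l\le l_0$. By binary expansion, $[0,\underline t)$ is the disjoint union of the translates $\mathcal I-|\mathcal I|$ over those $\mathcal I\in\mathcal D$ that contain $t$. Therefore
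$$\mathbf 1_{\mathcal E_1}\Big|\sum_k\beta_k\Psi_{ik}\Big|\le C\theta\sum_{\mathcal I\in\mathcal D}\sqrt{|\mathcal I|}\,|\Theta_{\mathcal I}|+\frac{C\theta}{\sqrt N}\sum_k|\beta_k|w(P_{ik}), \tag{5.9}$$
where $\Theta_{\mathcal I}=\sum_k\beta_k\operatorname{sgn}(V_{ik})J'(P_{ik})\mathbf 1\{P_{ik}\in\mathcal I\}$.

The summands of $\Theta_{\mathcal I}$ are centered, and $w$ varies by a factor of at most two on $\mathcal I$. By Lemma 5.1,
$$\big(|\mathcal I|\,\mathbb E\Theta_{\mathcal I}^2\big)^{1/2}\le C\|\beta\|\int_{\mathcal I}w.$$
Intervals of a given length are disjoint, and $\int_0^1w=\ln(N+1)$. So the first term on the right of (5.9) has $L^2$ norm at most $C\theta\|\beta\|\ln^2N$.

By Lemma 5.1 and $\int_0^1w^2\le N$, the last sum in (5.9) has $L^2$ norm at most $\ln(N+1)\sum_k|\beta_k|+C\sqrt N\|\beta\|$. This is at most $C\sqrt N\|\beta\|\ln N$. Squaring (5.9) and summing over $i$ gives
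$$\mathbb E(\mathbf 1_{\mathcal E_1}\|\Psi_X\beta\|^2)\le CN\theta^2\|\beta\|^2\ln^4N\le C\|\beta\|^2.\qquad\square$$

We now check the eigenvalue condition of Lemma A.1 and bound the gradient that appears in it.

*Sparse eigenvalues.* Let $\mathcal E_2$ be the event that (5.2) holds for all $k\in[p]$ with $\tau=3\ln(pn)$. Its probability is at least $1-Cn^{-3}$. Rescaling a nonzero vector $x$ to norm $\sqrt N$ moves it by $|\|x\|-\sqrt N|$. Thus (5.2) and (5.6) show that on $\mathcal E_1\cap\mathcal E_2$,
$$\|\widehat W_k-W_k\|^2+(\|\overline W_k\|-\sqrt N)^2\le\Lambda\equiv C_K\ln(pn)\ln N,\qquad k\in[p]. \tag{5.10}$$
By condition (i), we may assume, for each of the finitely many constants $C_K$ used below, that
$$C_K\,s\Lambda\ln^2N\le N. \tag{5.11}$$

Let $T$ range over the subsets of $[p]$ of size $\min(3m,p)$. There are at most $(ep/s)^{3m}$ of them. By [14, Theorem 5.39], an $N\times l$ matrix with independent isotropic 1-sub-Gaussian rows has all its singular values within $C\sqrt l+t$ of $\sqrt N$, with probability at least $1-2e^{-ct^2}$. Apply this to each $W_T$ after whitening. On an event $\mathcal E_3$ of probability at least $1-e^{-cN}$, all singular values of all $W_T$ lie in $[0.9\sqrt{N/M},1.1\sqrt{NM}]$.

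On $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ we also have $\|\widehat W_T-W_T\|^2\le3m\Lambda\le N/(100M)$. Hence
$$(2M)^{-1}\mathrm{Id}\preceq\widehat W_T^\top\widehat W_T/N\preceq2M\,\mathrm{Id}\quad\text{for all }T\subset[p]\text{ with }|T|\le3m. \tag{5.12}$$

*Decomposition of the gradient.* Define
$$\widetilde W_k=\sqrt N\,\overline W_k/\|\overline W_k\|,\qquad E=\widetilde W-W,\qquad F=\widehat W-\widetilde W,$$
and put $D=E_Y-E_XB^*$ and $\Xi=W_Y-W_XB^*$. The rows of $\Xi$ are the vectors $\Sigma_{\varepsilon\varepsilon}^{1/2}U_i''$. The matrix $\mathcal G=\widehat W_X^\top(\widehat W_Y-\widehat W_XB^*)$ equals $\mathcal G_1+\mathcal G_2+\mathcal G_3+\mathcal G_4$, where
$$\mathcal G_1=\widehat W_X^\top\Xi,\quad\mathcal G_2=(\widehat W_X-W_X)^\top D,\quad\mathcal G_3=W_X^\top D,\quad\mathcal G_4=\widehat W_X^\top(F_Y-F_XB^*).$$

*The term $\mathcal G_1$.* By (5.1), the following hold with probability at least $1-Cn^{-2}$:
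$$\max_i\|U_i'\|^2\le5p,\qquad\max_i\|U_i''\|^2\le Cq\ln n,$$
$$\|\Xi\|^2\le5N\operatorname{tr}\Sigma_{\varepsilon\varepsilon},\qquad\|\Xi\|_{\rm op}^2\le C(\operatorname{tr}\Sigma_{\varepsilon\varepsilon}+N\|\Sigma_{\varepsilon\varepsilon}\|_{\rm op}).$$
For the last bound, apply (5.1) with $t=3N$ to $\Xi^\top v$, for $v$ in a $1/2$-net of the unit sphere of $\mathbb R^N$.

Set $t_0=4m\ln(ep/s)\le N$. Given the $U_i''$, the $U_i'$ are independent and $(\|U_i'\|^2/p)$-sub-Gaussian. Hence, on the event above and outside a set of probability $e^{-t_0}$, (5.1) gives
$$\|W_T^\top\Xi\|^2\le C(m\|\Xi\|^2+t_0\|\Xi\|_{\rm op}^2).$$
Next condition on the $U_i'$ and the $u_{ik}$. These determine $\widehat W_X$, because only covariates serve as references in step (iii). In the same way,
$$\|(\widehat W_T-W_T)^\top\Xi\|^2\le C\ln n\,\|\widehat W_T-W_T\|^2(\operatorname{tr}\Sigma_{\varepsilon\varepsilon}+t_0\|\Sigma_{\varepsilon\varepsilon}\|_{\rm op}).$$
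A union bound over $T$ costs at most $2(ep/s)^{-m}\le1/p$. In view of (5.10) and (5.11), on $\mathcal E$ and outside a set of probability $Cn^{-2}+1/p$,
$$\|\mathcal G_1\|_{(3m)}^2\le CNs\{\operatorname{tr}\Sigma_{\varepsilon\varepsilon}+\|\Sigma_{\varepsilon\varepsilon}\|_{\rm op}\ln(ep/s)\}. \tag{5.13}$$

*The term $\mathcal G_2$.* We have $\|E_k\|\le2\|\overline W_k-W_k\|+|\|W_k\|-\sqrt N|$, and also $\mathbb E\|E_k\|^8\le CN^4$. Apply Proposition 5.4 with $\tau=4\ln N$, using the Cauchy–Schwarz inequality on its exceptional event. This yields
$$\mathbb E\|E_k\|^4\le C_K\ln^4N,\qquad k\in[d]. \tag{5.14}$$
Each $E_{ik}$ is an odd function of $(W_k,u_k)$ and so has mean zero. Applying Lemma 5.1 row by row gives
$$\mathbb E\|E_X\beta\|^2\le2M\sum_k\beta_k^2\,\mathbb E\|E_k\|^2\le C_K\|\beta\|^2\ln^2N. \tag{5.15}$$
In particular, each column of $D$ satisfies $\mathbb E\|D_\ell\|^2\le C_K\ln^2N$. By (5.10) and (5.11),
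$$\mathbb E(\mathbf 1_{\mathcal E}\|\mathcal G_2\|_{(3m)}^2)\le3m\Lambda\,\mathbb E\|D\|^2\le Nq. \tag{5.16}$$

*The term $\mathcal G_3$.* Let $(v_k)_{k\in S}$ be the basis of $\operatorname{span}(a_k:k\in S)$ dual to $(a_k)_{k\in S}$. Then $\|v_k\|^2\le M$. The vector $a_{p+\ell}-\sum_{k\in S}B^*_{k\ell}a_k$ is orthogonal to $a_1,\dots,a_p$, so $v_k^\top a_{p+\ell}=B^*_{k\ell}$. For $j\in[p]$, write
$$a_j=\sum_{k\in S}(\Sigma_{XX})_{jk}v_k+a_j^\perp.$$
Here $\|a_j^\perp\|\le1$, and $a_j^\perp$ is orthogonal to all $a_k$ with $k\in S$ and to all $a_{p+\ell}$. Thus
$$\|\mathcal G_3\|_{(3m)}^2\le2M^2\sum_{\ell\in[q]}\sum_{k\in S}\langle Uv_k,D_\ell\rangle^2+6m\sum_{\ell\in[q]}\max_{j\in[p]}\langle Ua_j^\perp,D_\ell\rangle^2.$$
The vector $D_\ell$ involves only the columns in $S\cup\{p+\ell\}$, and $s+1\le d/2$. By Lemma 5.2, the second term has expectation at most $C_Ksq\ln(2p)\ln^2N\le Nq$.

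For the first term, use the identity
$$\begin{aligned}\langle Uv_k,D_\ell\rangle={}&B^*_{k\ell}\{\langle W_{p+\ell},E_{p+\ell}\rangle-\langle W_k,E_k\rangle\}+\langle U(v_k-B^*_{k\ell}a_{p+\ell}),E_{p+\ell}\rangle\\&-B^*_{k\ell}\langle U(v_k-a_k),E_k\rangle-\Big\langle Uv_k,\sum_{j\in S\setminus\{k\}}B^*_{j\ell}E_j\Big\rangle.\end{aligned}$$
We have $v_k-B^*_{k\ell}a_{p+\ell}\perp a_{p+\ell}$, $v_k-a_k\perp a_k$, and $v_k\perp a_j$ for $j\in S\setminus\{k\}$. By Lemma 5.2, (5.14) and (5.15), each of the last three terms has second moment at most $C_K\ln^2N$.

Finally, $\|W_k+E_k\|^2=N$ gives $2\langle W_k,E_k\rangle=N-\|W_k\|^2-\|E_k\|^2$, as in [15]. Therefore $\mathbb E\langle W_k,E_k\rangle^2\le CN$ for every $k\in[d]$. Altogether,
$$\mathbb E\|\mathcal G_3\|_{(3m)}^2\le CN\|B^*\|^2+C_Ksq\ln^2N+Nq\le CNq. \tag{5.17}$$

*The term $\mathcal G_4$.* By definition,
$$F_k=\frac{\sqrt N}{\|\overline W_k\|}\Psi_k+\Big(1-\frac{\|\check W_k\|}{\|\overline W_k\|}\Big)\widehat W_k, \tag{5.18}$$
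and the coefficient of $\widehat W_k$ is at most $\|\Psi_k\|/\|\overline W_k\|$ in absolute value. Thus $\|F_k\|\le4\|\Psi_k\|$ when $\|\overline W_k\|\ge\sqrt N/2$. By Proposition 5.4 with $\tau=\ln N$, the opposite event has probability at most $C/N$. As $\|F_k\|\le2\sqrt N$ always, (5.7) gives $\mathbb E(\mathbf 1_{\mathcal E}\|F_Y\|^2)\le Cq$.

Let $\beta$ be a column of $B^*$. On $\mathcal E$, (5.10), (5.12) and (5.18) imply
$$\|F_X\beta\|\le\|\Psi_X\beta\|+C\sqrt{\Lambda/N}\sum_k|\beta_k|\|\Psi_k\|+C\Big(\sum_k\beta_k^2\|\Psi_k\|^2\Big)^{1/2}.$$
Since $s\Lambda\le N$, the middle term is bounded by a multiple of the last. Using (5.7) and then (5.12), we get
$$\mathbb E(\mathbf 1_{\mathcal E}\|\mathcal G_4\|_{(3m)}^2)\le CNq. \tag{5.19}$$

*Conclusion.* Apply Markov's inequality at level $\alpha/4$ to the sum of the quantities in (5.16), (5.17) and (5.19). Together with (5.13), Lemma A.1, $\|B^*\|^2\le Mq$ and $N\ge3n/8$, this proves (3.2) outside an event of $\Pr_0$-probability at most
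$$\alpha/4+C(n^{-2}+p^{-1}+e^{-cn}).$$
For large $n$ this is at most $\alpha/2$, because $\alpha\ge1/n$ and $p\ge n\ln^5n$. Proposition 5.3(a) completes the proof of Theorem 3.1. □

*Proof of Theorem 3.2.* Represent the latent vectors as $AU_i$ with $U_i$ standard Gaussian, and take $R_i=1$ and $N=n$. Lemma 5.1 remains valid, because the Gaussian Brascamp–Lieb inequality holds with exponents $c_k$ [2, Section 3.1], and hence with $c_k/2$ by Jensen's inequality. Orthogonal components of $U_i$ are now independent. So Lemma 5.2 holds for every subspace, and both conditional laws used for $\mathcal G_1$ are 1-sub-Gaussian, without bounds on $\|U_i'\|$ or $\|U_i''\|$.

Set $\overline W=\check W$. Its $k$th column is an odd function of $W_k$, and $\Psi=F=0$. In the proof of Proposition 5.4 we now have $G=\Phi$ and $\overline W_k=\zeta$. The first bound in (5.2) thus follows directly from the argument for (5.5), which does not use condition (ii). The second bound in (5.2) and Propositions 5.3 and 5.5 are not needed.

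The proofs of (5.10)–(5.17) are otherwise unchanged. The total failure probability is at most $\alpha/4+C(n^{-2}+e^{-cn})+1/p\le\alpha+1/p$. □

### 5.3. Proofs for Section 4

We use the following packing result [13, Lemma 4.10]. If $1\le l\le p'/4$, there are at least $\exp\{cl\ln(p'/l)\}$ subsets of $[p']$ of size $l$ whose pairwise symmetric differences have size at least $l/2$.

*Proof of Theorem 4.1.* We bound the three terms of $\mathfrak r$ separately. Only linear $f$ and $g$ are used. A sample from a scale mixture is then a Gaussian sample multiplied by independent scalars, so it suffices to treat the Gaussian case.

For the term $q/n$, let column $\ell$ of $B^*$ be $(1-\sigma_\ell^2)^{1/2}(\cos\omega,\sin\omega,0,\dots,0)^\top$. Take $f_1(x)=x/\cos\omega$ and $f_2(x)=x/\sin\omega$, and let the other transformations be the identity. This use of unknown scales follows the idea of Klaassen and Wellner [11].

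The law of $Y$ given $X$ does not depend on $\omega$, while $(X_1,X_2)$ has covariance $\operatorname{diag}(\cos^2\omega,\sin^2\omega)$. For $\omega=\pi/4$ and $\omega=\pi/4+c_0/\sqrt n$, the Kullback–Leibler divergence between the samples is at most $Cc_0^2$. The squared distance between the two coefficient matrices is at least $cc_0^2q/n$. Le Cam's two-point argument applies for small $c_0$.

In the remaining two families, $f$ and $g$ are the identity. Each column of rows $2,\dots,p$ has the same norm throughout the family. The first row is chosen nonnegative so that $\Sigma_{YY}$ has unit diagonal, and it is therefore common to the family.

For the trace term, let $B^*_{k\ell}=\pm\delta\sigma_\ell$ for $2\le k\le s$, with independent uniform signs and $\delta^2=c_0/n$. Let all later rows vanish. Changing one sign gives divergence $2c_0$. As in Assouad's lemma, for small $c_0$ any estimator gets each sign wrong with probability at least $1/4$.

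Let $\mathcal H$ be the sum of $\delta^2\sigma_\ell^2$ over the wrong signs, so that $\mathcal H\le\|\widetilde B-B^*\|^2$. Its largest possible value is $h=(s-1)\delta^2\operatorname{tr}\Sigma_{\varepsilon\varepsilon}$, and $\mathbb E\mathcal H\ge h/4$. Hence $\Pr(\mathcal H\ge h/8)\ge1/8$.

For the last term, choose $\ell$ maximizing $\sigma_\ell$, and set $\delta^2=c_0\ln(ep/s)/n$. In column $\ell$, put the value $\delta\sigma_\ell$ on a member of a packing of $(s-1)$-subsets of $\{2,\dots,p\}$. All other entries below the first row vanish. The pairwise divergences are at most $ns\delta^2$, and the pairwise squared distances are at least $(s-1)\delta^2\sigma_\ell^2/2$. Fano's inequality finishes the proof. □

*Proof of Theorem 4.2.* We first choose a radial law and a prior on $(f,g)$ under which the sample reveals essentially only the signs of the $W_{ik}$.

Let $L$ be a large integer. Set $\ln R_i=4Lj_i+\upsilon_i$, with $j_i$ uniform on $[L]$ and $\upsilon_i$ independent and uniform on $[0,1]$. Draw independent variables $\xi_{kj}$ uniform on $[0,L]$. Let $\xi_k$ be the continuous function equal to $\xi_{kj}$ on $[4Lj-L,4Lj+L]$, linear between these intervals, and constant beyond them. Its slope is at least $-1/2$. Therefore
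$$z\mapsto z\exp\{\xi_k(\ln|z|)\},\qquad 0\mapsto0,$$
is an increasing bijection of $\mathbb R$. Let it map the $k$th latent coordinate to the observed one.

As $L\to\infty$, with probability tending to one uniformly in $B^*$, the $j_i$ are distinct and $|\upsilon_i+\ln|W_{ik}||\le\sqrt L$ for all $i,k$. Given such latent data, the logarithms of the observed absolute values are independent and uniform on the intervals
$$4Lj_i+\upsilon_i+\ln|W_{ik}|+[0,L].$$
Removing the shifts $\upsilon_i+\ln|W_{ik}|$ changes their joint law by at most $nd/\sqrt L$ in total variation. Up to an arbitrarily small error, the sample thus consists of the signs of the $W_{ik}$ and independent noise. It suffices to prove a Bayes lower bound for these signs, which have the same law as in the Gaussian model.

Let $\delta^2=c_0s\ln(ep/s)/n\le1/2$ and $a^2=(1-\delta^2)/3$. Take
$$B^*=\sqrt{1-\sigma^2}\,\beta\mathbf 1_q^\top,\qquad\beta=(a,a,a,v^\top)^\top.$$
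Here $v$ is $\delta/\sqrt{s-3}$ times the indicator of a member of a packing of $(s-3)$-subsets of $\{4,\dots,p\}$. Distinct coefficient matrices are at squared distance at least $q\delta^2/4$.

Let $x\sim\mathcal N(0,\mathrm{Id}_p)$, and write $x_-=(x_4,\dots,x_p)$, $\mathsf s=\operatorname{sgn}(x_1,x_2,x_3)$ and $Q=a(x_1+x_2+x_3)$. The signs of one observation are a randomized function of $(\mathsf s,x_-,Q+v^\top x_-)$, and this function does not depend on $v$. Compare the triple with $(\mathsf s,x_-,Q+\delta\gamma)$, where $\gamma$ is an independent standard normal variable. Since $\|v\|=\delta$, the divergence of the first law from the second is the difference of conditional differential entropies
$$\mathsf h(Q+\delta\gamma\mid\mathsf s)-\mathsf h(Q\mid\mathsf s).$$
By de Bruijn's identity and the decrease of Fisher information under convolution (see [1]), this is at most $\delta^2/2$ times the largest Fisher information of $Q$ given $\mathsf s$.

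Proposition 4.1 of [5] states that a sum of three independent variables whose densities have total variation at most $\mathsf v$ has Fisher information at most $3\mathsf v^2/2$. Given $\mathsf s$, the three summands of $Q$ are signed half-normal variables, with $\mathsf v^2=8/(\pi a^2)\le48/\pi$.

The mutual information between a uniformly chosen $v$ and the sample of signs is consequently at most $Cn\delta^2$. For small $c_0$, Fano's inequality gives the claim. □

## 6. Discussion

The results identify (1.3) as the minimax rate for row-sparse copula regression in the regimes covered by Theorems 3.1, 3.2 and 4.1. Compared with the ordinary linear model, the only loss is the term $q/n$, which is already incurred when the scales of two covariates are unknown.

Some questions are not settled here. For an unknown generator, the proof uses the covariates as a reference sample within each observation, and this is the source of the condition $p\ge n\ln^5n$. Whether (1.3) is attainable for much smaller $p$ remains open outside the Gaussian case. The matching lower bound is proved for Gaussian scale mixtures and diagonal $\Sigma_{\varepsilon\varepsilon}$, although the upper bound needs neither restriction. Finally, the factor $\ln^3n$ in the sample size and the dependence of $C^*$ on $K$ have not been optimized.

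## Appendix A: A result for row-wise hard thresholding

The following is a row-sparse version of the argument in [10].

**Lemma A.1.** *If (5.12) holds and $\mathcal G=\widehat W_X^\top(\widehat W_Y-\widehat W_XB^*)$, then*
$$\|\widehat B-B^*\|\le n^{-1/2}\|B^*\|+8M\|\mathcal G\|_{(3m)}/N.$$

*Proof.* Let $Q$ be the argument of $\mathcal T_m$ in (3.1), and let $T'$ be the set of rows that are kept. Let $T$ be the union of $T'$, $S$ and the row support of $B^{(t)}$. Then $|T|\le3m$, so (5.12) gives
$$\|(Q-B^*)_{T\bullet}\|\le\Big(1-\frac1{4M^2}\Big)\|B^{(t)}-B^*\|+\frac{\|\mathcal G\|_{(3m)}}{2MN}.$$

Put $j=|S\setminus T'|$. If $j>0$, then $T'\setminus S$ indexes $m-s+j$ rows of $Q$, each at least as long as any row indexed by $S\setminus T'$. In all cases, therefore,
$$\|Q_{(S\setminus T')\bullet}\|^2\le\frac j{m-s+j}\|Q_{(T'\setminus S)\bullet}\|^2\le\frac sm\|(Q-B^*)_{T\bullet}\|^2.$$

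Now $B^{(t+1)}-B^*=(Q-B^*)_{(T'\cup S)\bullet}-Q_{(S\setminus T')\bullet}$ and $\sqrt{s/m}\le1/(8M^2)$. It follows that
$$\|B^{(t+1)}-B^*\|\le\Big(1-\frac1{8M^2}\Big)\|B^{(t)}-B^*\|+\frac{\|\mathcal G\|_{(3m)}}{MN}.$$
Iterating $\lceil4M^2\ln n\rceil$ times proves the lemma. □
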